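# A short proof of the error estimates for backward and forward scenario tree construction

Claude

*Autonomous unpublished manuscript*

**Abstract** The backward and forward algorithms of Heitsch and Römisch turn finitely many scenarios with a common root into a scenario tree. Their main result bounds the $L_r$-error of the tree by the sum of the errors of the reduction steps. We derive both estimates, without additional assumptions, from a one-step recursion in the time horizon. We also prove the accompanying stability and convergence statements for linear multistage programs with relatively complete recourse and locally uniformly bounded level sets. For decisions in $L_{r'}$ with $r'<\infty$, the optimal values converge if the trees converge in $L_r$ and are adapted to the original process. An example shows that adaptedness, which the original paper asserts for both algorithms, can fail, and convergence with it.

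**Keywords** Stochastic programming · Multistage · Scenario tree · Scenario reduction · Stability · Filtration

**Mathematics Subject Classification** 90C15

## 1 Introduction

In a multistage stochastic program, decisions $x_1,\dots,x_T$ are taken while an $\mathbb R^d$-valued process $\xi=(\xi_1,\dots,\xi_T)$ is revealed step by step. With $\mathcal F_t(\xi)$ denoting the $\sigma$-field generated by $\xi_1,\dots,\xi_t$, the linear model reads

$$
\min\left\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \middle|\ \begin{array}{l}x_t\in X_t,\ x_t\text{ is }\mathcal F_t(\xi)\text{-measurable},\ 1\le t\le T,\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ 2\le t\le T\end{array}\right\}.\tag{1}
$$

Here $T\ge2$, $\xi_1$ is deterministic, the $X_t\subseteq\mathbb R^{m_t}$ are nonempty polyhedra, the matrices $A_{t,0}$ are fixed, and $b_t$, $h_t$, $A_{t,1}$ are affine maps.

For computations, $\xi$ is replaced by a scenario tree; see [4] for a survey and [14] for quantization and sampling methods. Heitsch and Römisch [8], continuing [6,7], start from a process $\hat\xi$ with finitely many scenarios. They apply scenario reduction [5] once per period, backward or forward in time, and obtain a tree $\xi_{\rm tr}$. The forward variant is implemented in [13] and underlies the method of [2]. The main result of [8], stated there as Theorems 4.1 and 4.4, is that both constructions satisfy

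$$
\|\hat\xi-\xi_{\rm tr}\|_r\le e_2+\dots+e_T,\tag{2}
$$

where $e_t$ is the error of the reduction in period $t$.

The simplest earlier proof of (2) that we know is the original one. It joins $\hat\xi$ to $\xi_{\rm tr}$ by a chain of hybrid processes. In the backward case the reduced processes form a second chain, and the bulk of the proof is an identity between the increments of the two chains [8, (23)], obtained by regrouping sums over the fibres of composed index maps.

Our proof needs neither the hybrids nor this identity. We compare the current reduced process with the finished tree, but only on the periods that have not yet been fixed. A step costs $e_t$ and fixes period $t$, which leaves the same comparison with a horizon shorter by one. Thus (2) follows from a recursion $d_t\le e_t+d_{t-1}$, and the forward construction obeys the same recursion. As in [8], the underlying tool is the triangle inequality. Stagewise recursions are also familiar from bounds for the nested distance [14].

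In [8], estimate (2) is combined with the stability theorem of Heitsch, Römisch and Strugarek [10] to obtain convergence of optimal values. We prove this part as well, using no result of [8] or [10]. It requires one correction: Propositions 5.1 and 5.4 of [8] are false as stated, because the algorithms can produce trees that anticipate the future. We prove the conclusions of the latter for adapted trees, without its monotonicity assumptions, and show that a simple tie-breaking rule makes forward trees adapted.

Section 2 fixes the notation and Sect. 3 treats stability. Section 4 contains the proof of (2) and depends only on Sect. 2. Convergence and the counterexample are the subject of Sect. 5.

## 2 Norms and scenario reduction

Fix $1\le r<\infty$, a norm on $\mathbb R^d$, and a norm on $\mathbb R^{Td}$ that restricts to it on each of the $T$ blocks. The standard choice is

$$
|y|=\Big(\sum_{t=1}^T|y_t|^r\Big)^{1/r}.\tag{3}
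$$

For $y\in\mathbb R^{Td}$ and a process $\zeta$ on $(\Omega,\mathcal F,\mathbb P)$ we put

$$
|y|_t:=|(y_1,\dots,y_t,0,\dots,0)|,\qquad \|\zeta\|_{r,t}:=(\mathbb E|\zeta|_t^r)^{1/r},\qquad \|\zeta\|_r:=\|\zeta\|_{r,T}.
$$

These are seminorms, and by definition

$$
\|\zeta\|_{r,t}=\|\zeta\|_{r,t-1}\quad\text{if }\zeta_t=0.\tag{4}
$$

Let $\hat\xi$ have scenarios $\xi^i\in\mathbb R^{Td}$ with probabilities $p_i>0$, $i\in I=\{1,\dots,N\}$, and a common first component. We write $\hat\xi=\xi^\iota$, where $\iota$ is a random index with law $p$.

A *reduction step* with respect to $|\cdot|_t$ acts on a random index $\kappa$ with law $\pi$ on some $I'\subseteq I$. It retains a nonempty set $I''\subseteq I'$ and sends each $j\in I'$ to a minimizer $i(j)$ of $|\xi^i-\xi^j|_t$ over $i\in I''$, with $i(j)=j$ on $I''$. The redistribution rule of [5] gives $i\in I''$ the probability $\sum_{j:\,i(j)=i}\pi^j$. In other words, the new probabilities are the law of $i(\kappa)$. Writing out the expectation gives

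$$
\|\xi^\kappa-\xi^{i(\kappa)}\|_{r,t}^r=\sum_{j\in I'\setminus I''}\pi^j\min_{i\in I''}|\xi^i-\xi^j|_t^r.\tag{5}
$$

## 3 Stability of optimal values

An *input* is a process in $L_r(\Omega;\mathbb R^{Td})$ with deterministic first component. A process is *adapted to* an input $\zeta$ if its $t$-th component is $\mathcal F_t(\zeta)$-measurable for every $t$, up to null sets. The decision spaces carry Euclidean norms. As in [8], decisions belong to $L_{r'}$, where

- (a) $r'=r/(r-1)$ if only the costs are random;
- (b) $r'=r$ if only the right-hand sides are random;
- (c) $r'=r=2$ if only costs and right-hand sides are random;
- (d) $r'=\infty$ and $r\ge T$ if the technology matrices $A_{t,1}$ are random.

Let $F(\zeta,x)$, $\mathcal X(\zeta)$ and $v(\zeta)$ be the objective, the feasible set in $L_{r'}$ and the optimal value of (1) with input $\zeta$. Put

$$
S_\varepsilon(\zeta):=\{x\in\mathcal X(\zeta):F(\zeta,x)\le v(\zeta)+\varepsilon\},\qquad S(\zeta):=S_0(\zeta),
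$$

$$
R_t(\zeta,x):=A_{t,0}x_t+A_{t,1}(\zeta_t)x_{t-1}-h_t(\zeta_t)\qquad(2\le t\le T).
$$

We use the assumptions of [8], with $U$ denoting the set of inputs $\zeta$ such that $\|\zeta-\xi\|_r<\delta$, for some $\delta>0$.

**(A1)** $\xi$ is an input.

**(A2)** If $\zeta\in U$ and adapted decisions $x_1,\dots,x_{t-1}$ satisfy the constraints up to period $t-1$, then the set of $x_t\in X_t$ with $R_t(\zeta,x)=0$ is almost surely nonempty.

**(A3)** $v$ is finite on $U$, and there are $\bar\varepsilon,C>0$ such that $\|x\|_{r'}\le C$ for all $x\in S_{\bar\varepsilon}(\zeta)$ and $\zeta\in U$.

Let $\rho:=r'$ in cases (a)–(c) and $\rho:=r$ in case (d), and let $\rho^*$ be the conjugate exponent. Put

$$
M(\zeta):=1+\max_t|A_{t,1}(\zeta_t)|,\qquad W(\zeta):=M(\zeta)^{T-2}\sum_t|b_t(\zeta_t)|.
$$

Below, $K$ denotes constants depending only on the model and on $U$. For $\eta,\zeta\in U$ and $x\in L_{r'}$, Hölder's inequality yields

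$$
|F(\zeta,x)-F(\eta,x)|+\sum_t\|R_t(\zeta,x)-R_t(\eta,x)\|_\rho\le K(1+\|x\|_{r'})\|\zeta-\eta\|_r,\tag{6}
$$

$$
\|A_{t,1}(\zeta_t)x_{t-1}\|_\rho\le K\|x_{t-1}\|_{r'},\qquad\|W(\zeta)\|_{\rho^*}\le K.\tag{7}
$$

Indeed, in cases (a)–(c) the matrices $A_{t,1}$ are constant, $h_t$ is constant unless $\rho=r$, and $b_t$ is constant unless $\rho^*=r$. In case (d), $x$ is bounded, $W(\zeta)\le K(1+|\zeta|)^{T-1}$ and $(T-1)\rho^*\le r$.

We also use Hoffman's error bound [11] in the following form. There is $H\ge1$ such that, for $z\in X_t$ and $u\in A_{t,0}X_t$, the Euclidean projection $P_t(z,u)$ of $z$ onto $\{y\in X_t:A_{t,0}y=u\}$ satisfies

$$
|P_t(z,u)-z|\le H|A_{t,0}z-u|.\tag{8}
$$

By (8), these polyhedra depend continuously on $u$ in the Hausdorff distance, so $P_t$ is continuous.

The first lemma is a standard compactness argument (cf. [9]). It is needed only in case (d) and in Proposition 5.3(iii).

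**Lemma 3.1** *Let $r'>1$ and $\zeta^{(n)}\to\zeta$ in $U$, with each $\zeta^{(n)}$ adapted to $\zeta$. Let $x^{(n)}\in\mathcal X(\zeta^{(n)})$ be bounded in $L_{r'}$. Then, along a subsequence, $x^{(n)}$ converges weakly\* to some $x\in\mathcal X(\zeta)$, and $F(\zeta^{(n)},x^{(n)})\to F(\zeta,x)$.*

*Proof* For $r'<\infty$ a weakly convergent subsequence exists by reflexivity. For $r'=\infty$ extract it in $L_2$; being bounded, it also converges weakly\* in $L_\infty$. The $\zeta$-adapted processes with values in $X_1\times\dots\times X_T$ form a closed convex subset of $L_1$, which therefore contains the limit $x$.

By (6), $R_t(\zeta,x^{(n)})\to0$ in $L_1$ and $F(\zeta^{(n)},x^{(n)})-F(\zeta,x^{(n)})\to0$. The assertion follows because $F(\zeta,\cdot)$ and $\mathbb E[1_BR_t(\zeta,\cdot)]$, $B\in\mathcal F$, are weakly\* continuous. □

Conditioning a decision and then restoring feasibility by successive projections is the idea of [10]. We separate the two operations. The second gives a penalty estimate that involves a single input and a single filtration.

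**Lemma 3.2** *Assume (A1)–(A3). If $\zeta\in U$, and $z\in L_{r'}$ is adapted to $\zeta$ with $z_t\in X_t$ for all $t$, then*

$$
v(\zeta)\le F(\zeta,z)+K\sum_{t=2}^T\|R_t(\zeta,z)\|_\rho .
$$

*Proof* Set $y_1:=z_1$ and $y_t:=P_t\big(z_t,\,h_t(\zeta_t)-A_{t,1}(\zeta_t)y_{t-1}\big)$. By (A2), $y$ is well defined. It is adapted to $\zeta$ and satisfies the constraints. From (8) we get

$$
|y_t-z_t|\le H|R_t(\zeta,z)|+HM(\zeta)|y_{t-1}-z_{t-1}|,
$$

and hence

$$
|y_t-z_t|\le H^{T-1}M(\zeta)^{T-2}\sum_\tau|R_\tau(\zeta,z)|.
$$

In cases (a)–(c), and in case (d) for bounded $\zeta$, this shows $y\in L_{r'}$. Then

$$
v(\zeta)\le F(\zeta,y)\le F(\zeta,z)+H^{T-1}\,\mathbb E\Big[W(\zeta)\sum_\tau|R_\tau(\zeta,z)|\Big],
$$

and Hölder's inequality with (7) gives the assertion.

It remains to treat unbounded $\zeta$ in case (d). Choose bounded, continuous, strictly increasing functions $\phi_n:\mathbb R\to\mathbb R$ with $\phi_n(s)=s$ on $[-n,n]$ and $|\phi_n(s)|\le|s|$. Applying $\phi_n$ to every coordinate of $\zeta$ gives bounded inputs $\zeta^{(n)}\to\zeta$ with the same filtration as $\zeta$. The assertion holds for $\zeta^{(n)}$ if $n$ is large, and its right-hand side converges by (6). Lemma 3.1, applied to $x^{(n)}\in S_{\bar\varepsilon/n}(\zeta^{(n)})$, gives $v(\zeta)\le\lim v(\zeta^{(n)})$ along a subsequence. □

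Write $\Delta_t(x,\zeta):=\|x_t-\mathbb E[x_t|\mathcal F_t(\zeta)]\|_{r'}$ and $\Delta:=\sum_{t=2}^{T-1}\Delta_t$. The filtration distances of [8] are

$$
D_{\rm f}(\eta,\zeta):=\sup_{\varepsilon>0}\ \inf_{x\in S_\varepsilon(\eta),\ \tilde x\in S_\varepsilon(\zeta)}\ \sum_{t=2}^{T-1}\max\{\Delta_t(x,\zeta),\Delta_t(\tilde x,\eta)\},
$$

$$
D^*_{\rm f}(\eta,\zeta):=\sup_{\|x\|_{r'}\le1}\ \sum_{t=2}^{T-1}\big\|\mathbb E[x_t|\mathcal F_t(\eta)]-\mathbb E[x_t|\mathcal F_t(\zeta)]\big\|_{r'}.
$$

The next result contains the stability theorem of [10] in the form recorded as [8, Theorem 3.1].

**Theorem 3.3** *Assume (A1)–(A3). There is $L>0$ such that for all $\eta,\zeta\in U$ and $x\in S_{\bar\varepsilon}(\eta)$,*

$$
v(\zeta)\le F(\eta,x)+L\big(\|\eta-\zeta\|_r+\Delta(x,\zeta)\big).\tag{9}
$$

*Consequently,*

$$
|v(\eta)-v(\zeta)|\le L\big(\|\eta-\zeta\|_r+\min\{D_{\rm f}(\eta,\zeta),\,C D^*_{\rm f}(\eta,\zeta)\}\big).\tag{10}
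$$

*Proof* Put $z_t:=\mathbb E[x_t|\mathcal F_t(\zeta)]$. Then $z_t\in X_t$, $z_1=x_1$ and $F(\zeta,z)=F(\zeta,x)$. Since $R_t(\eta,x)=0$,

$$
R_t(\zeta,z)=\mathbb E\big[R_t(\zeta,x)-R_t(\eta,x)+A_{t,1}(\zeta_t)(z_{t-1}-x_{t-1})\,\big|\,\mathcal F_t(\zeta)\big].
$$

Conditional expectation is a contraction on $L_\rho$, so Lemma 3.2, (6), (7) and $\|x\|_{r'}\le C$ give (9).

For $0<\varepsilon\le\bar\varepsilon$, apply (9) to $x\in S_\varepsilon(\eta)$ and, with the inputs interchanged, to $\tilde x\in S_\varepsilon(\zeta)$. This gives

$$
|v(\eta)-v(\zeta)|\le\varepsilon+L\big(\|\eta-\zeta\|_r+\max\{\Delta(x,\zeta),\Delta(\tilde x,\eta)\}\big).
$$

The maximum is at most $CD^*_{\rm f}(\eta,\zeta)$, and its infimum over $x,\tilde x$ is at most $D_{\rm f}(\eta,\zeta)$. Let $\varepsilon\to0$. □

## 4 Error estimates for scenario trees

In this section $\hat\xi=\xi^\iota$ is as in Sect. 2, and (A1)–(A3) are not needed.

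### 4.1 Backward construction

Start with $I_{T+1}:=I$, $\pi_{T+1}:=p$ and $\kappa_{T+1}:=\iota$. For $t=T,\dots,1$, perform a reduction step on $\kappa_{t+1}$ with respect to $|\cdot|_t$. It retains some $I_t\subseteq I_{t+1}$ and deletes $J_t:=I_{t+1}\setminus I_t$; the last set $I_1$ is a singleton. Call the resulting index $\kappa_t$ and its law $\pi_t$. The tree is

$$
\xi_{\rm tr}:=(\xi_1^{\kappa_1},\dots,\xi_T^{\kappa_T}).
$$

It is a function of $\kappa_T$, so it has one scenario for each $i\in I_T$, with probability $\pi_T^i$. This is the tree of [8, Sect. 4.1], where $\kappa_t$ would be written $\alpha_t(\iota)$. By (5), the error of step $t$ is

$$
e_t:=\|\xi^{\kappa_{t+1}}-\xi^{\kappa_t}\|_{r,t}=\Big(\sum_{j\in J_t}\pi_{t+1}^j\min_{i\in I_t}|\xi^i-\xi^j|_t^r\Big)^{1/r}.
$$

**Theorem 4.1** ([8, Theorem 4.1]) *Every backward tree satisfies $\|\hat\xi-\xi_{\rm tr}\|_r\le\sum_{t=2}^Te_t$.*

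*Proof* Let $d_t:=\|\xi^{\kappa_{t+1}}-\xi_{\rm tr}\|_{r,t}$. Then $d_T=\|\hat\xi-\xi_{\rm tr}\|_r$, and $d_1=0$ because the root is common. The processes $\xi^{\kappa_t}$ and $\xi_{\rm tr}$ have the same $t$-th component. Hence, by (4),

$$
d_t\le e_t+\|\xi^{\kappa_t}-\xi_{\rm tr}\|_{r,t}=e_t+d_{t-1}\qquad(t=2,\dots,T).\qquad\square
$$

### 4.2 Forward construction

Start with the single cluster $I$. For $t=2,\dots,T$, split each current cluster $C_{t-1}^k$ into a nonempty retained set $I_t^k$ and a deleted set $J_t^k$. For $j\in C_{t-1}^k$, let $\alpha_t(j)$ minimize $|\xi_t^i-\xi_t^j|$ over $i\in I_t^k$, with $\alpha_t(j)=j$ on $I_t^k$. The fibres of $\alpha_t$ are the new clusters, and the tree is

$$
\xi_{\rm tr}:=\big(\hat\xi_1,\xi_2^{\alpha_2(\iota)},\dots,\xi_T^{\alpha_T(\iota)}\big).
$$

This is the tree of [8, Sect. 4.2]. There $|\cdot|_t$ is applied after the first $t-1$ components have been made equal within each cluster, which gives the same distances. The error of step $t$ is

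$$
e_t:=\big(\mathbb E|\hat\xi_t-\xi_{{\rm tr},t}|^r\big)^{1/r}=\Big(\sum_k\sum_{j\in J_t^k}p_j\min_{i\in I_t^k}|\xi_t^i-\xi_t^j|^r\Big)^{1/r}.
$$

**Theorem 4.2** ([8, Theorem 4.4]) *Every forward tree satisfies $\|\hat\xi-\xi_{\rm tr}\|_r\le\sum_{t=2}^Te_t$.*

*Proof* Let $d_t:=\|\hat\xi-\xi_{\rm tr}\|_{r,t}$. Then $d_1=0$, and splitting off the $t$-th component gives $d_t\le e_t+d_{t-1}$. □

For the norm (3) one even has $\|\hat\xi-\xi_{\rm tr}\|_r^r=\sum_te_t^r$ in the forward case. This identity is implicit in the computation in [8].

Algorithms 4.2 and 4.5 of [8] admit any retained sets for which $e_t\le\varepsilon_t$, where $\sum_t\varepsilon_t\le\varepsilon$. We then say that the tree has *tolerance* $\varepsilon$. By Theorems 4.1 and 4.2, such a tree satisfies $\|\hat\xi-\xi_{\rm tr}\|_r\le\varepsilon$.

## 5 Convergence

Call a forward construction *consistent* if $\alpha_t(i)=\alpha_t(j)$ whenever $i$ and $j$ lie in the same cluster $C_{t-1}^k$ and $\xi_t^i=\xi_t^j$. To achieve this, it suffices to retain no two scenarios of a cluster with the same $t$-th component and to break ties by the smallest index.

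**Proposition 5.1** *A consistent forward construction yields a tree adapted to $\hat\xi$.*

*Proof* Suppose $\xi^i$ and $\xi^j$ agree up to period $t$. Induction on $\tau=2,\dots,t$ shows that $i$ and $j$ share a cluster before step $\tau$ and that $\alpha_\tau(i)=\alpha_\tau(j)$. Hence $\xi_{{\rm tr},t}$ is a function of $\hat\xi_1,\dots,\hat\xi_t$. □

The next statement contains [8, Proposition 5.2]. It needs neither $r'<\infty$ nor monotone tolerances.

**Proposition 5.2** *Assume (A1)–(A3). Let $\xi_{\rm tr}$ be a backward or forward tree for $\hat\xi$ with tolerance $\varepsilon$, and let $\|\xi-\hat\xi\|_r+\varepsilon<\delta$. Then*

$$
|v(\xi)-v(\xi_{\rm tr})|\le L\big(\varepsilon+\|\xi-\hat\xi\|_r+CD^*_{\rm f}(\xi,\hat\xi)+CD^*_{\rm f}(\hat\xi,\xi_{\rm tr})\big).
$$

*For fixed $\hat\xi$ and all sufficiently small $\varepsilon$, we have $\xi_{\rm tr}=\hat\xi$, and so $D^*_{\rm f}(\hat\xi,\xi_{\rm tr})=0$.*

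*Proof* Apply (10) to the pairs $(\xi,\hat\xi)$ and $(\hat\xi,\xi_{\rm tr})$. Only finitely many trees can be built from $\hat\xi$, so $\|\hat\xi-\xi_{\rm tr}\|_r$ vanishes once $\varepsilon$ is below its least positive value. □

We now let the initial approximation vary. The martingale convergence argument of [8] is replaced by approximation with continuous functions, a standard device in the theory of convergence of filtrations [3,12].

**Proposition 5.3** *Assume (A1)–(A3) and $r'<\infty$. Let $\hat\xi^{(n)}$ be inputs with finitely many scenarios that converge to $\xi$ in $L_r$. Let $\xi_{\rm tr}^{(n)}$ be backward or forward trees for them, with tolerances tending to $0$.*

*(i) We have $\limsup_n v(\xi_{\rm tr}^{(n)})\le v(\xi)$.*

*(ii) If the trees are adapted to $\xi$, then $v(\xi_{\rm tr}^{(n)})\to v(\xi)$. If also $S(\xi)\neq\emptyset$, then $D_{\rm f}(\xi,\xi_{\rm tr}^{(n)})\to0$.*

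*(iii) If $r'>1$ and the $\hat\xi^{(n)}$ are adapted to $\xi$, then every input $\zeta$ that is adapted to $\xi$ and has finite $v(\zeta)$ satisfies*

$$
\liminf_{n\to\infty}\ \inf_{x\in S(\hat\xi^{(n)})}\Delta(x,\zeta)\ge D_{\rm f}(\xi,\zeta).
$$

*Proof* Let $\zeta^{(n)}\to\xi$ be any convergent sequence of inputs. By Sect. 4, the trees form such a sequence. Fix $x\in\mathcal X(\xi)$. For bounded continuous $g$, the variable $g(\zeta_1^{(n)},\dots,\zeta_t^{(n)})$ is $\mathcal F_t(\zeta^{(n)})$-measurable, and therefore

$$
\Delta_t(x,\zeta^{(n)})\le2\|x_t-g(\zeta_1^{(n)},\dots,\zeta_t^{(n)})\|_{r'}\longrightarrow2\|x_t-g(\xi_1,\dots,\xi_t)\|_{r'}.
$$

The limit can be made arbitrarily small, since bounded continuous functions are dense in $L_{r'}$ of the law of $(\xi_1,\dots,\xi_t)$. Thus $\Delta(x,\zeta^{(n)})\to0$. Applying (9) with $x\in S_\varepsilon(\xi)$ and letting $\varepsilon\to0$ gives $\limsup v(\zeta^{(n)})\le v(\xi)$. This proves (i).

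If $\zeta$ is adapted to $\xi$, then $\Delta(\tilde x,\xi)=0$ for all $\tilde x\in\mathcal X(\zeta)$. For $\zeta\in U$, (9) therefore gives $v(\xi)\le v(\zeta)+L\|\xi-\zeta\|_r$. Whenever $v(\zeta)$ is finite, the definition of $D_{\rm f}$ also gives

$$
D_{\rm f}(\xi,\zeta)\le\Delta(x,\zeta)\qquad(x\in S(\xi)).\tag{11}
$$

Taking $\zeta=\xi_{\rm tr}^{(n)}$ proves (ii).

For (iii), we may assume that the lower limit is finite. Choose $x^{(n)}\in S(\hat\xi^{(n)})$ along a subsequence such that $\Delta(x^{(n)},\zeta)$ tends to it. By Lemma 3.1, a further subsequence converges weakly to some $x\in\mathcal X(\xi)$ with $F(\xi,x)=\lim v(\hat\xi^{(n)})$. This limit is at most $v(\xi)$ by the first paragraph, so $x\in S(\xi)$. The function $\Delta(\cdot,\zeta)$ is convex and continuous, hence weakly lower semicontinuous, and (11) completes the proof. □

By Proposition 5.1, part (ii) applies to consistent forward constructions whenever the $\hat\xi^{(n)}$ are adapted to $\xi$.

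In [8, Propositions 5.1 and 5.4], adaptedness of the trees and convergence of the optimal values are asserted for all runs of both algorithms. It is well known that a small perturbation of a process can reveal its future (see [10, Example 2.6] and [1]). The following example shows that the algorithms can create such a perturbation.

*Example 5.4* Let $T=3$, $d=1$ and $r=r'=2$, with the norm (3). Let $\xi_1=0$, let $\xi_2$ be uniform on $[0,1)$, and let $\xi_3$ be an independent random sign with mean zero. Minimize $\mathbb E[\xi_3x_3]$ subject to $x_1=0$ and $x_3=x_2\in[-1,1]$. Conditions (A1)–(A3) hold, and

$$
v(\zeta)=-\mathbb E\big|\mathbb E[\zeta_3|\mathcal F_2(\zeta)]\big|.
$$

In particular, $v(\xi)=0$ and $0\in S(\xi)$. The processes $\hat\xi^{(n)}:=(0,2^{-n}\lfloor2^n\xi_2\rfloor,\xi_3)$, $n\ge1$, converge to $\xi$ and are adapted to $\xi$, and their filtrations increase with $n$. Label the scenarios $(0,k2^{-n},\sigma)$ by $(k,\sigma)$.

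Run the backward construction with $\varepsilon_3=2^{-n}$ and $\varepsilon_2=0$. At $t=3$, retain exactly the scenarios with $\sigma=(-1)^k$. Each deleted scenario moves by $2^{-n}$ to one of $(k\pm1,\sigma)$, so $e_3\le\varepsilon_3$. No other way of deleting half of the scenarios has a smaller error. At $t=2$, delete nothing. All hypotheses of [8, Proposition 5.4] hold. But the second component of the tree determines the third, so the tree is not adapted to $\hat\xi^{(n)}$, and $v(\xi_{\rm tr}^{(n)})=-1$ for every $n$.

The forward construction can fail in the same way if it is not consistent. Take $\varepsilon_2=2^{-n}$ and $\varepsilon_3=0$. At $t=2$, retain one scenario for each even $k$. For odd $k<2^n-1$ there are two nearest values. Send $(k,+1)$ to the neighbour divisible by $4$, and $(k,-1)$ to the other one. At $t=3$, delete nothing. The conditional mean of the third component is then $\pm\frac12$ at all nodes except the two outermost, so $v(\xi_{\rm tr}^{(n)})\to-\frac12$.

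## 6 Conclusions

Both error estimates of [8] follow at full strength from the recursion $d_t\le e_t+d_{t-1}$. Under (A1)–(A3) and for $r'<\infty$, trees that converge in $L_r$ give convergent optimal values if they are adapted to the original process. Consistent forward constructions preserve adaptedness. Backward constructions need not, and for them the error estimate alone guarantees only the one-sided conclusion of Proposition 5.3(i).

## References

1. Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., Eder, M.: All adapted topologies are equal. Probab. Theory Relat. Fields **178**, 1125–1172 (2020)
2. Bruneel, R., Schuurmans, M., Patrinos, P.: Regret-based scenario-tree construction for multistage stochastic programs with deterministic constraints. arXiv:2610.32700 (2026)
3. Coquet, F., Mémin, J., Słomiński, L.: On weak convergence of filtrations. In: Séminaire de Probabilités XXXV, Lecture Notes in Mathematics, vol. 1755, pp. 306–328. Springer, Berlin (2001)
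4. Dupačová, J., Consigli, G., Wallace, S.W.: Scenarios for multistage stochastic programs. Ann. Oper. Res. **100**, 25–53 (2000)
5. Dupačová, J., Gröwe-Kuska, N., Römisch, W.: Scenario reduction in stochastic programming: an approach using probability metrics. Math. Program. **95**, 493–511 (2003)
6. Gröwe-Kuska, N., Heitsch, H., Römisch, W.: Scenario reduction and scenario tree construction for power management problems. IEEE Bologna Power Tech Proceedings (2003)
7. Heitsch, H., Römisch, W.: Generation of multivariate scenario trees to model stochasticity in power management. IEEE St. Petersburg Power Tech (2005)
8. Heitsch, H., Römisch, W.: Scenario tree modeling for multistage stochastic programs. Math. Program. **118**, 371–406 (2009)
9. Heitsch, H., Römisch, W.: Stability and scenario trees for multistage stochastic programs. In: Infanger, G. (ed.) Stochastic Programming: The State of the Art, Chap. 7. Springer, New York (2010)
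10. Heitsch, H., Römisch, W., Strugarek, C.: Stability of multistage stochastic programs. SIAM J. Optim. **17**, 511–525 (2006)
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
12. Kchia, Y., Protter, P.: On progressive filtration expansion with a process. arXiv:1105.1662 (2011)
13. Pachón-García, C., Solà Vilalta, A., Heredia, F.-J.: Scentree: a framework for generating scenario trees for multistage stochastic programming. arXiv:2609.21495 (2026)
14. Pflug, G.Ch., Pichler, A.: Approximation of multistage stochastic processes. arXiv:2611.35763 (2026)
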